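# Asymptotically Optimal Sequential Group Testing with Graph Constraints in the Sparse Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—A connected graph on $n$ vertices contains at most $d$ defective vertices, and a test reports whether a chosen connected vertex set contains one. Karbasi and Zadimoghaddam gave an adaptive algorithm whose worst-case number of tests is within a factor $2+o(1)$ of the optimum when $d=n^{o(1)}$. We reduce the factor to $1+o(1)$, for every connected graph and every $d=o(n)$, and give an explicit formula for the optimum to this accuracy. The algorithm runs in time $n^{d+O(1)}$, which is polynomial for fixed $d$. A second algorithm runs in polynomial time for all $d$ and achieves the factor $3/2+o(1)$ whenever $d=n^{o(1)}$. Finally, if planted clique detection on $N$ vertices requires time $N^{\Omega(\log N)}$, then deterministic polynomial-time algorithms cannot come arbitrarily close to the factor $1$, even for $d=O(\log n)$.**

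## I. Introduction

Group testing locates a few defective items by asking whether chosen pools contain any of them. When the items are the nodes of a network and a test is a probe travelling along its links, every pool must be connected. We study how many such tests are needed when each may depend on the earlier outcomes.

There are two costs. A strategy must collect enough information to name the defectives. It must also inspect separately the pieces into which the defectives cut the graph. Let $CC(G,d-1)$ be the largest number of components left by deleting at most $d-1$ vertices. Karbasi and Zadimoghaddam [1] showed that the optimal worst-case number of tests $M$ satisfies

$$\max\{CC(G,d-1)-1,\ d\log(n/d)\}\le M\le CC(G,d-1)+d(\log n+1).$$

Their factor 2 is the gap between a maximum and a sum.

Neither side is correct for all graphs. If only a few sets cut the graph into many pieces, a strategy can arrange to find those sets quickly, and the costs do not add. If many sets do so, the costs add. We introduce a graph parameter $\Psi$ that measures this trade-off and prove the following.

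- For every connected graph and $d=o(n)$, every deterministic strategy needs $(1-o(1))\Psi$ tests in the worst case.
- An algorithm with running time $n^{d+O(1)}$ uses at most $\Psi+4d$ tests. It is therefore a $(1+o(1))$-approximation for $d=o(n)$.
- A polynomial-time algorithm is a $(3/2+o(1))$-approximation for $d=n^{o(1)}$, the range in which the analysis of [1] gives $2+o(1)$.
- Polynomial-time $(1+\epsilon)$-approximations for every $\epsilon>0$ and $d=O(\log n)$ would detect planted cliques in time $N^{\eta\log N}$ for every $\eta>0$.

Section II discusses earlier work, Section III fixes the model, and Section IV contains the results and proofs.

## II. Related Work

Without constraints, Hwang's adaptive algorithm [2] comes within $O(d)$ tests of the counting bound. Non-adaptive testing under graph constraints was studied in [3]–[5]. Sihag, Tajer and Mitra [6] gave adaptive designs based on random walks, with guarantees that depend on mixing times. For arbitrary graphs, the factor of [1] is the best that we know of. We keep the outer loop of [1], which finds a defective, deletes it, and tests the resulting components. Search for a single target under graph constraints appears in [7].

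We borrow several tools. Our searches use the alphabetic codes of Gilbert and Moore [8]. Weighting an outcome exponentially in its remaining cost is the idea behind Golomb's minimax trees [9]. Kosinas [10] used the fact that deleting $d$ vertices from a depth-first search tree leaves at most $d$ pieces that are not full subtrees. Lemmas III.1 and IV.8 are versions of that fact. The weight update in Section IV-B adapts the method of mixing past posteriors of Bousquet and Warmuth [11]. The hardness hypothesis in Section IV-C is due to Manurangsi, Rubinstein and Schramm [12].

## III. Setting and Notation

Throughout, $G=(V,E)$ is connected, $|V|=n$, and $1\le d\le n/2$. Logarithms are binary. A *candidate* is a set $D\subseteq V$ with $|D|\le d$, and the defective set is an unknown candidate. A *test* is a nonempty set $X$ inducing a connected subgraph. It is positive if $X\cap D\ne\emptyset$.

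Strategies are deterministic and adaptive, and must identify every candidate. Let $M=M(G,d)$ be the least worst-case number of tests. Counting gives $M\ge d\log(n/d)\ge d$.

Fix a depth-first search tree of $G$, and let $T_x$ consist of $x$ and its descendants. Every edge leaving $T_x$ ends at a proper ancestor of $x$. Hence every connected set $X$ contains a vertex $\mathrm{top}(X)$ with $X\subseteq T_{\mathrm{top}(X)}$. The top of a component of $G\setminus S$ is either the root or a child of a vertex of $S$.

**Lemma III.1.** *For any $S\subseteq V$, at most $|S|$ vertices $x$ have their parent in $S$ and satisfy $T_x\cap S\neq\emptyset$.*

*Proof:* Choose $y\in T_x\cap S$ of least depth. The parent of $x$ is the nearest proper ancestor of $y$ in $S$, and $x$ is its child in the direction of $y$. So $y$ determines $x$. ∎

An ordering of a connected set is a *connected order* if all its prefixes are connected.

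**Lemma III.2.** *Let a set $C$ containing a defective have a connected order and weights $p\ge0$ of total at most 1. There is a search that finds the first defective $v$ of the order with at most $\log(1/p(v))+2$ tests, provided that $p(v)>0$.*

*Proof:* Discard the zero weights and normalize. By [8], there is an efficiently computable binary tree whose leaves are the remaining vertices in the given order, with $v$ at depth at most $\lceil\log(1/p(v))\rceil+1$. Each internal node asks whether $v$ lies in some prefix of the order. Testing that prefix answers the question. ∎

## IV. Main Results

We begin with the parameter and the lower bound, and then turn to algorithms.

**Definition IV.1.** *For $|S|<d$, let $C_1(S),\dots,C_{c(S)}(S)$ be the components of $G\setminus S$, from largest to smallest, with ties broken by least vertex label. Put*

$$z(S)=\sum_{j=1}^{c(S)}2^j\,|C_j(S)|,\qquad Z=\sum_{|S|<d}z(S),\qquad \Psi=\log Z.$$

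Note that $\max\{n,2^{c(S)}\}\le z(S)\le n2^{c(S)}$.

Fix an optimal strategy. For a candidate $D$, let $t(D)$ be the number of components of $G\setminus D$ that contain a test made during the run on $D$. The next lemma says that such tests give little information.

**Lemma IV.2.** $\sum_D2^{t(D)}\le 2^{M+d+1}(eM/d)^{3d}$.

*Proof:* We mark vertices during a run, starting with only the root marked. Suppose that $X$ is tested and $\mathrm{top}(X)$ is unmarked. Let $x$ be the first unmarked vertex on the tree path from the root to $\mathrm{top}(X)$, and mark the rest of that path, including $x$. We say that the test *enters at* $x$, and call the parent of $x$ its *anchor*. A test whose top is already marked has no anchor. Distinct tests enter at distinct vertices, and anchors depend only on the sequence of tests.

Let $a(D)$ count the tests of the run on $D$ whose anchor lies in $D$. We claim that

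$$t(D)\le a(D)+d+1. \tag{1}$$

If a component of $G\setminus D$ contains a test, its top $y$ becomes marked. Unless $y$ is the root, its parent lies in $D$. The test that marked $y$ either entered at $y$, and so is anchored in $D$, or marked the parent of $y$ as well. The second case occurs for at most one child of each vertex of $D$. This proves (1).

A test entering at $x$ is contained in $T_x$. By Lemma III.1, at most $d$ of the tests anchored in $D$ are therefore positive.

Describe $D$ by three objects:

1. the set $J_1$ containing, for each $b\in D$ that occurs as an anchor, the position of the first test anchored at $b$;
2. the set $J_2$ of positions of the positive tests anchored in $D$;
3. the outcomes of all tests not anchored in $D$, padded to $M-a(D)$ bits.

These objects allow the run to be replayed. Test number $i$ is anchored in $D$ exactly when it has the same anchor as a test whose position lies in $J_1\cap\{1,\dots,i\}$. In that case $J_2$ gives its outcome. Otherwise the next bit does. So the description determines $D$.

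Each of $J_1,J_2$ has at most $\beta=\sum_{i\le d}\binom Mi\le(eM/d)^d$ possible values. Thus at most $\beta^22^{M-a}$ candidates have $a(D)=a$. There are $M+1\le\beta$ possible values of $a$, and (1) completes the proof. ∎

**Lemma IV.3.** $\Psi\le M+3d\log(M/d)+8d$.

*Proof:* Let $|S|<d$, let $C$ be a component of $G\setminus S$, and let $v\in C$. A test that contains $v$ and is not contained in $C$ must meet $S$. So the runs on $S$ and $S\cup\{v\}$ agree until a test inside $C$ is made. In particular, the run on $S$ makes a test inside every component.

Number the components by the time of their first such test, and let $\pi(C)$ be the number of $C$. The $\pi(C)-1$ earlier components are also components of $G\setminus(S\cup\{v\})$. Hence $t(S\cup\{v\})\ge\pi(C)-1$. By the rearrangement inequality,

$$z(S)\le\sum_C2^{\pi(C)}|C|\le2\sum_{v\notin S}2^{t(S\cup\{v\})}.$$

Each candidate arises from at most $d$ pairs $(S,v)$, so $Z\le2d\sum_D2^{t(D)}$. Now apply Lemma IV.2, with $2+\log d+d\le3d$ and $3\log e<5$. ∎

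### A. An Asymptotically Optimal Algorithm

Both of our algorithms have the following form. They differ only in step 4.

> **Algorithm 1** LargestFirst
>
> **Input:** $G$ and $d$. Initially $K=\emptyset$.
>
> 1. If $|K|=d$ or all components of $G\setminus K$ are cleared, return $K$.
> 2. Test the uncleared component $C=C_j(K)$ with least $j$.
> 3. If the test is negative, declare $C$ cleared and go to step 1.
> 4. Choose a connected order of $C$ and weights $p$.
> 5. Find the first defective of the order by Lemma III.2, add it to $K$, and go to step 1.

Step 2 makes at most $d$ positive tests. Let $\kappa$ be the number of its negative tests. For $v\notin S$, let $r(S,v)$ be the index $j$ with $v\in C_j(S)$.

**Lemma IV.4.** *If $|D|<d$, the cleared sets are the components of $G\setminus D$. If $|D|=d$, let $v$ be the last defective found and let $S=D\setminus\{v\}$. Then every cleared set is some $C_j(S)$ with $j<r(S,v)$.*

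*Proof:* A cleared set contains no defective, so it remains a component as $K$ grows. This gives the first statement. For the second, a set that is cleared precedes the component containing $v$ at that time. That component later either stays the same or becomes strictly smaller, so the cleared set continues to precede it. ∎

Give each candidate the weight

$$W(D)=\begin{cases}2^{c(D)},&|D|<d,\\[2pt] \sum_{v\in D}2^{r(D\setminus\{v\},\,v)},&|D|=d.\end{cases}$$

The total weight is at most $2Z$, and Lemma IV.4 gives $\kappa\le\log W(D)$.

The *exact rule* for step 4 uses any connected order. Let $\mathcal F$ be the family of candidates consistent with all outcomes so far. All of them meet $C$. Let $\mathcal F_v$ consist of those whose first member in the order is $v$, and set $p(v)=W(\mathcal F_v)/W(\mathcal F)$.

**Lemma IV.5.** *With the exact rule, Algorithm 1 runs in time $n^{d+O(1)}$ and makes at most $\Psi+3d+1$ tests.*

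*Proof:* The weights are computed by enumerating the candidates. A search that returns $v$ reduces $\mathcal F$ to $\mathcal F_v$, and other tests can only shrink the family. Since $D$ always remains in it, the product of $p(v)$ over all searches is at least $W(D)/(2Z)$. The searches therefore use at most $\Psi+1-\log W(D)+2d$ tests. Step 2 uses at most $\log W(D)+d$. ∎

**Theorem IV.6.** *Let $G$ be connected, let $1\le d\le n/2$, and put $\lambda=\log(n/d)$. Then*

$$\Psi-3d\log(M/d)-8d\ \le\ M\ \le\ \Psi+4d.$$

*Algorithm 1 with the exact rule runs in time $n^{d+O(1)}$ and makes at most*

$$\Big(1+\frac{3\log\lambda+12}{\lambda}\Big)M$$

*tests. In particular, for $d=o(n)$ it is a $(1+o(1))$-approximation and $M=(1+o(1))\Psi$, uniformly over all connected graphs.*

*Proof:* The first display follows from Lemmas IV.3 and IV.5. These lemmas also bound the number of tests by $M+d(3\log(M/d)+12)$. The function $(3\log x+12)/x$ decreases for $x\ge1$, and $M/d\ge\lambda\ge1$. ∎

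As an example, fix $d\ge2$ and start from a clique on $N$ vertices. Form $G_1$ by attaching $k=\lceil\log N\rceil$ leaves to each of $d-1$ chosen vertices. Form $G_2$ by attaching $k$ leaves to every vertex. For both graphs, the bounds of [1] are asymptotically $d\log n$ and $(2d-1)\log n$.

In $G_1$, there are $O(n^{d-1-i})$ sets $S$ containing $i$ chosen vertices, and each has $z(S)=O(n+2^{ik})$. Hence $M\sim d\log n$. In $G_2$, every set of $d-1$ clique vertices has $z(S)\ge2^{(d-1)k}$, and every $S$ has $z(S)=O(n+2^{(d-1)k})$. Hence $M\sim(2d-2)\log n$.

### B. A Polynomial-Time Algorithm

We now replace the exact rule by one that can be computed in time polynomial in $n$, whatever the value of $d$. Put $\ell=1+\log n$.

**Definition IV.7.** *For a non-root vertex $x$, let $E_x$ be the set of vertices outside $T_x$ with a neighbor in $T_x$. Let $Y$ be the set of non-root $x$ with $|E_x|<d$. A vertex is* heavy *if it lies in $E_x$ for more than $\sqrt n$ indices $x\in Y$, and* light *otherwise. For $|S|<d$, let*

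$$f_s(S)=|\{x\in Y:\ E_x\subseteq S,\ |T_x|\ge s\}|.$$

The set $B$ of heavy vertices satisfies $|B|\le d\sqrt n$.

**Lemma IV.8.** *Let $|S|<d$. All but at most $d$ components of $G\setminus S$ have the form $T_x$ with $x\in Y$ and $E_x\subseteq S$. Moreover, at least $f_s(S)-d$ components have $s$ or more vertices.*

*Proof:* If the top $x$ of a component is not the root and $T_x\cap S=\emptyset$, then the component equals $T_x$ and $E_x\subseteq S$. By Lemma III.1, at most $|S|+1$ components fail this condition. Conversely, if $x\in Y$ and $E_x\subseteq S$, then the parent of $x$ is in $S$, and $T_x$ is a component unless it meets $S$. Lemma III.1 again bounds the exceptions. ∎

Consider a connected order of a component $C$ of $G\setminus K$. Call $v\in C$ a *fork* if there are two disjoint subtrees $T_x,T_y$ avoiding $K$ such that each of $E_x,E_y$ contains both $v$ and a heavy vertex of $C$ that comes after $v$. Whether $v$ is a fork can be decided from the prefix ending at $v$.

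**Lemma IV.9.** *A connected order of $C$ with at most $|B|\log n$ forks can be found in polynomial time.*

*Proof:* Append vertices one at a time, keeping the prefix connected. When an appended vertex $v$ is a fork, begin a *pursuit*. Take the smaller of its two subtrees, say $T_x$, and a heavy vertex $h\in E_x\cap C$ that is not yet listed. Note that $T_x\subseteq C$. Follow a path from $v$ to $h$ with interior in $T_x$, appending those vertices that are not yet listed.

If a newly appended interior vertex $v'$ is a fork, abandon the path and continue the pursuit from $v'$ in the same way. Both subtrees of $v'$ consist of descendants of $v'$, so they lie in $T_x$. The smaller one has at most $|T_x|/2$ vertices.

The subtree chosen at the $i$th fork of a pursuit thus has at most $n/2^i$ vertices. After at most $\log n$ forks, the pursuit ends by appending a heavy vertex. If that vertex is itself a fork, it begins the next pursuit. There are at most $|B|$ pursuits. ∎

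The *fast rule* for step 4 uses this order. If $|K|=d-1$, it takes $p$ uniform on $C$. Otherwise it takes $p=(p_1+p_2+p_3)/3$, restricted to $C$, where the three terms are defined as follows.

1. *Heavy vertices and forks.* Let $p_1(v)=1/(d\ell\sqrt n)$ if $v$ is heavy or a fork, and let $p_1(v)=0$ otherwise.

2. *Vertices that cut off many subtrees.* For a light vertex $v$ and a power of two $s\le n$, define the gain
$$g_s(v)=|\{x\in Y:\ |T_x|\ge s,\ \ v\in E_x\subseteq(K\cap B)\cup\{v\}\}|.$$
Sort all light vertices by non-increasing $g_s$, and let $\rho_s(v)$ be the position of $v$. Put $p_2(v)=\sum_s1/(\ell^2\rho_s(v))$ for light $v$, and $p_2=0$ on $B$.

3. *Vertices related to earlier defectives.* Form a graph $\Gamma$ on the light vertices by joining two of them if they lie in a common $E_x$ with $x\in Y$. Its degrees satisfy $\delta(u)\le d\sqrt n$ and $\sum_u\delta(u)\le U:=d^2n$. For each non-isolated $u$, let $q_u$ be the distribution with mass $1/2$ on $u$ and $1/(2\delta(u))$ on each $\Gamma$-neighbor. Maintain integer weights, initially $\omega(u)=\delta(u)$, and put
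$$P(v)=\sum_u\omega(u)q_u(v),\qquad p_3(v)=\frac{P(v)}{dU}.$$
When a search with $|K|<d-1$ returns a vertex $v$ with $P(v)>0$, replace every $\omega(u)$ by
$$\omega'(u)=\omega(u)+\big\lfloor U\omega(u)q_u(v)/P(v)\big\rfloor.$$

Each $p_i$ has total mass at most 1. For $p_1$ this follows from Lemma IV.9. For $p_2$, there are at most $\ell$ values of $s$, and each harmonic sum is at most $\ell$. For $p_3$, each of the at most $d-1$ updates adds at most $U$ to the total weight, which therefore never exceeds $dU$.

Every vertex of $C$ has $p(v)>0$. All numbers involved have polynomial length, so the rule runs in polynomial time.

Fix a run on $D$. If $|D|<d$, put $S=D$ and $s=1$. Otherwise let $S$ consist of the first $d-1$ defectives found, and let $s$ be the largest power of two not exceeding the size of the component searched last. By Lemma IV.4, the $\kappa$ cleared sets are components of $G\setminus S$ with at least $s$ vertices each. Partition $S$ into three sets:

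- $S_3$ consists of the light vertices of $S$ with a $\Gamma$-neighbor in $S$.
- $S_1$ consists of the remaining vertices that are heavy or were forks when found.
- $S_2$ consists of all others.

For $v\in S$, a superscript $v$ denotes a value during the search that found $v$.

**Lemma IV.10.** $\prod_{v\in S_3}p_3^v(v)\ge(2d^3\sqrt n)^{-|S_3|}$.

*Proof:* The graph $\Gamma[S_3]$ has no isolated vertex. A minimal edge cover therefore partitions $S_3$ into stars with at least two vertices each. Consider a star with center $u$ and $j\ge2$ vertices.

When a vertex $v$ of the star is found, $P(v)>0$. Since $\omega(u)\ge1$, the update gives $\omega'(u)\ge U\omega(u)q_u(v)/P(v)$. Equivalently,

$$p_3^v(v)\ge\frac{q_u(v)}d\cdot\frac{\omega(u)}{\omega'(u)}.$$

The weight of $u$ starts at $\delta(u)$, never decreases, and never exceeds $dU$. So the product over the star is at least

$$\frac{1}{(2d)^j\delta(u)^{j-1}}\cdot\frac{\delta(u)}{d^3n}\ \ge\ \frac{1}{d\,(2d)^j(d\sqrt n)^j}\ \ge\ (2d^3\sqrt n)^{-j}.$$

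Multiply over the stars. ∎

**Lemma IV.11.** $\kappa+\log s+\sum_{v\in S_2}\log\rho_s^v(v)\le\Psi+2d\log d+3d$.

*Proof:* We first show that

$$\kappa\le f_s(S\setminus S_2)+\sum_{v\in S_2}g_s^v(v)+2d. \tag{2}$$

By Lemma IV.8, all but at most $d$ cleared sets are subtrees $T_x$ with $x\in Y$ and $E_x\subseteq S$. Those with $E_x\cap S_2=\emptyset$ are counted by $f_s(S\setminus S_2)$.

Suppose instead that $v\in E_x\cap S_2$. Since $v$ has no $\Gamma$-neighbor in $S$, all other vertices of $E_x$ are heavy. If they all lie in $K^v$, then $x$ is counted by $g_s^v(v)$. If not, $E_x$ contains a heavy defective $h\notin K^v$. It is joined to $v$ through $T_x$, so it lies in the component being searched. It comes after $v$, because $v$ is the first defective of the order. Two cleared subtrees of this kind would make $v$ a fork. Hence there is at most one for each $v\in S_2$, and (2) follows.

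Next we construct many sets that contribute to $Z$. Start from $S$ and process the vertices $v\in S_2$ in turn. Replace $v$ by any light vertex $v'$ with $\rho_s^v(v')\le\rho_s^v(v)$ that differs from the other members of the current set. The choice $v'=v$ is allowed, so the number of choices is at least

$$\max\{1,\rho_s^v(v)-d+1\}\ge\rho_s^v(v)/d.$$

Each resulting set $S'$ has $|S'|=|S|<d$ and arises from at most $|S_2|!\le d^d$ sequences of choices.

An index $x$ counted by $g_s^v(v')$ has $E_x\subseteq S'$, since no heavy vertex was replaced. Also, $v'$ is the only light vertex of $E_x$, and $v'\notin S\setminus S_2$. So these indices are distinct for different $v$, and none is counted by $f_s(S\setminus S_2)$. As $g_s^v(v')\ge g_s^v(v)$, inequality (2) gives $f_s(S')\ge\kappa-2d$.

By Lemma IV.8, $G\setminus S'$ has at least $\kappa-3d$ components of size at least $s$. Hence $z(S')\ge s2^{\kappa-3d}$. (If $\kappa\le3d$, this follows from $z(S')\ge n$.) Summing over the distinct sets $S'$ yields

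$$Z\ge d^{-2d}\,s\,2^{\kappa-3d}\prod_{v\in S_2}\rho_s^v(v).$$

Taking logarithms proves the lemma. ∎

**Theorem IV.12.** *For every connected $G$ and $1\le d\le n/2$, Algorithm 1 with the fast rule runs in time polynomial in $n$ and makes at most*

$$\Psi+\frac{d-1}{2}\log n+O(d\log(d\ell))$$

*tests. If $d=n^{o(1)}$, this is at most $(3/2+o(1))M$.*

*Proof:* Step 2 uses at most $\kappa+d$ tests. The search for the $d$th defective, if there is one, uses at most $\log s+3$. The search for $v\in S_i$ uses at most $\log(3/p_i^v(v))+2$. Up to $O(\log(d\ell))$ tests per vertex, this is at most

- $\frac12\log n$ for $v\in S_1$;
- $\log\rho_s^v(v)$ for $v\in S_2$;
- $\frac12\log n$ on average over $S_3$, by Lemma IV.10.

Adding these and applying Lemma IV.11 gives the bound.

If $d=n^{o(1)}$, then $M\ge(1-o(1))d\log n$ and $d\log(d\ell)=o(M)$. Theorem IV.6 gives $\Psi=(1+o(1))M$. ∎

### C. A Limit on Polynomial-Time Algorithms

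The planted clique problem asks to distinguish the random graph $\mathcal G(N,1/2)$ from the same graph with a clique added on $\lceil N^\theta\rceil$ random vertices. The Strongish Planted Clique Hypothesis [12] postulates that this takes time $N^{\Omega(\log N)}$ for some $\theta\in(0,1/2)$. Under it, the next result excludes a polynomial-time version of Theorem IV.6 for growing $d$.

**Theorem IV.13.** *Suppose that for every $\epsilon>0$, some deterministic polynomial-time algorithm makes at most $(1+\epsilon)M$ tests on all sufficiently large connected graphs with $d\le401\log n$. Then for all $\theta\in(0,1/2)$ and $\eta>0$, the planted clique problem can be solved with error probability $o(1)$ in time $O(N^{\eta\log N})$.*

*Proof:* Let $k=\lceil200\log N\rceil$. With high probability $\mathcal G(N,1/2)$ has no $k$-clique, so it suffices to find one in the planted case.

We try every prefix of the vertex set. Let $H$ be the graph induced by the shortest prefix containing exactly $k$ planted vertices, and let $Q$ be the set of these vertices. With high probability $H$ has at least $\sqrt N$ vertices. Condition on the location of the planted clique. By Hoeffding's inequality and a union bound, the following also hold with high probability:

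1. Every vertex of $H$ outside $Q$ has at least $k/3$ non-neighbors in $Q$. The failure probability is at most $Ne^{-k/18}$.
2. For $k/6<j\le k$, every set of $j$ vertices outside $Q$ contains at least $\frac13\binom j2$ non-edges. The failure probability is at most $\sum_j(Ne^{-(j-1)/36})^j$.

Construct $G$ by making $V(H)$ a clique and adding, for each edge $uv$ of $H$, an *edge vertex* adjacent only to $u$ and $v$. Put $d=k+1$. For large $N$ we have $\sqrt N\le n<N^2$ and $d\le401\log n$.

Let $|S|\le k$ and $j=|Q\setminus S|$. Then $c(S)$ is at most one more than the number of edges of $H$ inside $S$. Extend $S\cap V(H)$ to $k$ vertices by adding vertices of $H$ outside $Q$. The extended set has $j$ vertices outside $Q$. It contains at least $jk/40$ non-edges, by property 1 if $j\le k/6$ and by property 2 otherwise. Therefore

$$z(S)\le2n\,2^{\binom k2}N^{-5j}.$$

At most $k^j(n+1)^j\le N^{3j}$ sets $S$ have a given value of $j$. Hence $Z\le4n2^{\binom k2}$, and Theorem IV.6 gives $M\le\binom k2+O(k)$.

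Consider the run of the assumed algorithm on $D=Q$. The $\binom k2$ edge vertices of $Q$ are isolated in $G\setminus Q$. As $|Q|<d$, each must be tested alone, by the first paragraph of the proof of Lemma IV.3. For large $N$, at most $\epsilon k^2$ tests are therefore of any kind other than a single edge vertex.

Simulate the algorithm within its time bound. Answer every test of a single edge vertex negatively, and try all sequences of at most $\epsilon k^2$ answers to the other tests. One simulation returns $Q$, and we can verify that it is a clique. The total time is $2^{\epsilon k^2}N^{O(1)}$, which is $O(N^{\eta\log N})$ for small enough $\epsilon$. ∎

## V. Conclusion

For every connected graph and $d=o(n)$, the optimal worst-case number of adaptive connected tests is $(1+o(1))\Psi$, and for fixed $d$ this is attained in polynomial time. For growing $d=n^{o(1)}$, polynomial time suffices for the factor $3/2+o(1)$, while factors arbitrarily close to 1 are excluded under the Strongish Planted Clique Hypothesis. We have not determined the best polynomial-time factor, nor whether $3/2$ is achievable in polynomial time when $d$ is a fixed power of $n$.
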